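# Restoring CA-Observability by Sensor Encoding: Undecidability and Uncomputable Zero-Error Capacity under Memoryless Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a specification is not CA-observable, one can shrink it, or one can change what the sensor transmits. We study the second option for memoryless ALTER attackers, which replace each transmitted symbol by a string from that symbol's attack language. For finite attack languages, causal encoders can make every observable specification CA-observable if and only if some symbol cannot be deleted. They may need exponentially many symbols, and no algorithm can tell whether this cost is avoidable. For one fixed three-state plant and finite attack languages over arbitrary finite alphabets, it is undecidable whether one symbol per event suffices or every encoder has exponential cost. The existence of a finite-state encoder is also undecidable. Against one fixed attacker, one symbol per event suffices for this plant, yet every computable encoder has exponential cost. With regular attack languages, even the existence of an encoder is undecidable. The same statements hold for encoders that must correct every attack. Finally, every nonnegative upper semicomputable real is the zero-error capacity of an attacker whose attack strings have length one, two or three. Thus a finite memoryless channel with synchronization errors can have an uncomputable zero-error capacity.

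## I. Introduction

Supervisory control restricts a discrete event system (DES) to a specification language by disabling events. Controllability [1] and observability [2] determine when this can be done exactly.

Observability presumes that sensor readings arrive unchanged, which may fail on a shared network. Wakaiki, Tabuada and Hespanha [3] study attackers that insert and remove readings. Wang et al. [4] model attackers by finite-state transducers.

Zheng, Shu and Lin [5] introduced the ALTER model, in which a reading may be replaced by any string of an attack language, together with CA-observability. In [6] they show how to check CA-observability, prove that it is closed under neither union nor intersection, and compute an achievable sublanguage when it fails. Lin et al. [7] study the stronger requirement that the supervised behavior be independent of the attack.

These results take the sensor's messages as given. For linear systems, coding the sensor outputs is an established defense [8]. We therefore ask whether a sensor encoder can restore CA-observability, so that no legal behavior is given up, and what such an encoder costs.

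This is also a question of information theory. When attack languages are attached to symbols, an ALTER attacker is the worst-case version of Dobrushin's memoryless channel with synchronization errors [9]. Its zero-error capacity, in the sense of Shannon [10], is the highest rate at which all attacks can be corrected. Zero-error capacity also governs worst-case estimation over networks [11]. If every output is a single symbol, the capacity is positive exactly when two inputs have no common output [10].

The closest negative results that we know concern channels with memory. Benattar et al. [12] prove that synthesizing a finite-state encoder and decoder for a given transducer is undecidable. Elkouss and Pérez-García [13] prove that the ordinary capacity of finite-state channels cannot be approximated. The uncomputability result of Boche and Deppe [14] is of another kind: it concerns channels given by real probabilities, whose vanishing cannot be tested. Our attackers have no state, and the finite ones are given by lists of strings.

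The contributions are the following.

1. For finite attack languages, we characterize when all observable specifications have encoders (Theorem 1).
2. For a fixed three-state plant, we prove that the existence of a bounded-rate or finite-state encoder is undecidable for finite attack languages. The existence of any encoder is undecidable for regular ones (Theorem 2).
3. For the same plant, we give an attacker against which bounded-rate encoders exist, but every computable encoder has exponential cost (Theorem 3).
4. We realize every nonnegative upper semicomputable real as a zero-error capacity, with attack strings of length at most three (Theorem 4).

A memoryless attacker cannot recognize the start of a transmission, so the usual reductions, which start a computation at a marker, do not apply directly. We instead force a hierarchy on every stream that resists the attacker. This idea comes from aperiodic tilings [15], and controlling entropy by the density of free bits comes from Hochman and Meyerovitch [16]. Multi-head automata were used to define sets of configurations in [17]. Storing a state in the cuts of a factorization is a classical device in morphic representations of languages [18].

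Section II gives the model. Section III constructs encoders, Section IV proves that their existence cannot be checked, and Section V treats capacity. Section VI concludes. Proofs are in the appendices.

## II. Supervisory Control with Sensor Encoders under Cyber Attacks

### A. Discrete Event Systems

The plant $G$ is a finite deterministic automaton over events $\Sigma$. The projection onto the observable events $\Sigma_o$ is $P$. A specification $K\subseteq L(G)$ is generated by a sub-automaton of $G$. We assume that $K$ is controllable and that actuators are not attacked. For $\sigma\in\Sigma$, let

$$K_\sigma^+=\{s: s\sigma\in K\},\qquad K_\sigma^-=\{s\in K: s\sigma\in L(G)\setminus K\}.$$

Then $K$ is *observable* if $P(K_\sigma^+)\cap P(K_\sigma^-)=\emptyset$ for all $\sigma$.

Positions in finite and one-sided infinite words start at 0. We write $x[i,j)$ for the factor $x_i\cdots x_{j-1}$.

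### B. ALTER Model

An *attacker* is a family $\mathbb A=(A_a)_{a\in\Delta}$ of nonempty regular languages $A_a\subseteq\Lambda^*$. Here $\Delta$ and $\Lambda$ are finite alphabets of transmitted and received symbols. The *outputs* of a word are

$$\Theta(a_1\cdots a_n)=A_{a_1}\cdots A_{a_n}.$$

The attacker is *finite* if every $A_a$ is finite. A symbol $a$ is *deletable* if $\varepsilon\in A_a$.

Using two alphabets is only a convenience. They can be merged by giving each additional symbol a copy of some existing attack language.

### C. Encoders and Supervisory Control

An *encoder* is a map $e:\Sigma_o^*\to\Delta^*$ such that $e(t)$ is a prefix of $e(t\sigma)$ for all $t,\sigma$. It uses no secret key and no feedback. After $s\in L(G)$, the supervisor observes some member of

$$\Phi^e(s)=\Theta(e(P(s))).$$

The identity encoder gives the model of [5], [6] with attack languages that depend only on the event.

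The *cost* of $e$ is $\ell_n=\max_{|t|=n}|e(t)|$. It is *exponential* if $\ell_n\ge\rho^n$ for some $\rho>1$ and all large $n$. The encoder has *bounded rate* if it emits a bounded number of symbols per event. It is *finite-state* if a deterministic finite transducer computes it.

**Definition 1.** An encoder is *restoring* for $K$ if

$$\Phi^e(s)\not\subseteq\Phi^e(K_\sigma^-)\quad\text{for all }\sigma\in\Sigma,\ s\in K_\sigma^+ .$$

It is *correcting* for $K$ if $\Phi^e(s)\cap\Phi^e(K_\sigma^-)=\emptyset$ for all such $\sigma$ and $s$.

The first condition is exactly CA-observability with respect to $\Phi^e$. The second implies the first.

Recall that the large language of a supervisor admits a feasible event whenever some possible observation enables it. Consider the supervisor that disables $\sigma$ exactly on $\Phi^e(K_\sigma^-)$. It keeps the plant in $K$, and its large language equals $K$ if and only if $e$ is restoring. If $e$ is correcting, it enforces exactly $K$ whatever the attacker does.

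## III. Existence of Encoders

All our lower bounds on encoders use one plant $G_0$. It has safe states 0 and 1 and one unsafe state, and it starts in 0. An observable, uncontrollable event $\tau$ exchanges 0 and 1. An unobservable, controllable event $\gamma$ loops at 0 and leads from 1 to the unsafe state. The safe language $K_0$ is controllable and observable.

Put $w_n=e(\tau^n)$. Then $e$ is restoring for $K_0$ if each $w_n$ with $n$ even has an output shared by no $w_m$ with $m$ odd. It is correcting if all these outputs are unshared. In either case $\ell_n$ is strictly increasing. The $w_n$ are therefore prefixes of one infinite word, the *stream* of $e$.

**Theorem 1.** For a finite attacker, the following are equivalent.

1. Some symbol is not deletable.
2. Every observable specification of every plant has a computable correcting encoder of cost $2^{O(n)}$.
3. $K_0$ has a restoring encoder.

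Cheaper encoders come from the following objects.

**Definition 2.** An infinite word over $\Delta$ is a *restoring carrier* if each of its prefixes has an output that no other prefix has. It is a *correcting carrier* if distinct prefixes have no common output.

**Proposition 1.** If there is a restoring (correcting) carrier, then every observable specification has a restoring (correcting) encoder of bounded rate. For $K_0$, one symbol per event suffices. If the carrier is periodic, these encoders are finite-state.

**Example 1.** Let $\Delta=\{a\}$ and $A_a=\{a,aa\}$. The outputs of $a^\ell$ have the lengths $\ell,\dots,2\ell$. A restoring encoder for $K_0$ must have $\ell_{n+1}>2\ell_{n-1}$ for even $n>0$, so its cost is exponential.

Now add a symbol $b$ with $A_b=\{b,bb\}$. The attacker cannot change the number of maximal blocks of equal symbols. Hence $ababab\cdots$ is a periodic correcting carrier.

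## IV. Checking the Existence of Encoders

No algorithm can distinguish the two situations of Example 1.

**Theorem 2.** Fix one of the two requirements, restoring or correcting, for all carriers and encoders. From a Turing machine $M$, started on a blank tape, one can construct finite attackers $\mathbb A_1,\mathbb A_2$ and an attacker $\mathbb A_3$, none with a deletable symbol, such that:

1. If $M$ does not halt, $\mathbb A_1$ has a carrier. If $M$ halts, every encoder for $K_0$ against $\mathbb A_1$ has exponential cost.
2. If $M$ halts, $\mathbb A_2$ has a periodic carrier. If $M$ does not halt, $K_0$ has no finite-state encoder against $\mathbb A_2$.
3. If $M$ does not halt, $\mathbb A_3$ has a carrier. If $M$ halts, $K_0$ has no encoder against $\mathbb A_3$.

Consequently, for finite attackers, it is undecidable whether $K_0$ has a bounded-rate encoder and whether it has a finite-state encoder. For general attackers, it is undecidable whether it has any encoder.

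**Theorem 3.** For each of the two requirements, there is a finite attacker that has a carrier, but against which every computable encoder for $K_0$ has exponential cost.

The proofs pass through an intermediate notion. For words $u,v$ of equal length, let $u\otimes v$ be the word of pairs $(u_i,v_i)$.

**Definition 3.** A *test* is a regular language $B\subseteq(\Delta\times\Delta)^+$ that is invariant under exchanging the two components.

- Two words, finite or infinite, *conflict* if $u\otimes v\in B$ for some factor $u$ of the first and some factor $v$ of the second. Otherwise they are *compatible*.
- A word is *consistent* if it is compatible with itself.
- An infinite word $\zeta$ is *exposed* if some factor $\zeta[I,I+L)$ with $I\ge 2L$ conflicts with every word of length $L$.

A test is not told where its two factors occur or how far apart they are. It can nevertheless enforce a computation.

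**Proposition 2.**

1. From $M$ one can construct a test that has a consistent infinite word if $M$ does not halt, and for which every infinite word is exposed if $M$ halts.
2. From $M$ one can construct a test that has a consistent periodic word if $M$ halts, and for which every ultimately periodic word is exposed otherwise.
3. There is a test that has a consistent infinite word, and for which every computable infinite word is exposed.

A memoryless attacker can carry out any test.

**Proposition 3.** Fix one of the two requirements. From a test one can construct a finite attacker $\mathbb A$ and an attacker $\mathbb A'$, without deletable symbols, such that:

1. Every consistent infinite word is a carrier for both.
2. Every encoder for $K_0$ against $\mathbb A$ whose stream is exposed has exponential cost.
3. No encoder for $K_0$ against $\mathbb A'$ has an exposed stream.

For the correcting requirement, $\mathbb A$ satisfies $a\in A_a$ for all $a$, and its attack strings have length at most three.

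## V. Zero-Error Capacity

Let $Z(n)$ be the largest size of a subset of $\Delta^n$ whose words have pairwise disjoint sets of outputs. The *zero-error capacity* of the attacker is

$$C_0(\mathbb A)=\limsup_{n\to\infty}\frac{\log_2 Z(n)}{n}.$$

A real number is *upper semicomputable* if it is the limit of a computable nonincreasing sequence of rationals.

**Theorem 4.** From a program for such a sequence with limit $\alpha\ge0$, one can construct a finite attacker with $C_0(\mathbb A)=\alpha$. It satisfies $a\in A_a$ for all $a$, and all attack strings have length one, two or three.

If $W\subseteq\mathbb N$ is the halting set, then $\sum_{j\notin W}2^{-j}$ is upper semicomputable but not computable. So one fixed finite attacker has an uncomputable capacity.

Next, take the sequence that equals 1 until $M$ halts and 0 afterwards. It follows that no algorithm separates finite attackers of capacity 0 from those of capacity 1. In particular, positivity of the capacity is undecidable, and no algorithm approximates it with an error below $1/2$.

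## VI. Conclusion

Against a finite attacker with an undeletable symbol, encoding restores CA-observability of every observable specification. Whether it can do so at bounded rate or with finite memory is undecidable, already for a three-state plant. The zero-error capacity cannot be approximated.

The alphabets in our reductions grow with the simulated machine. We leave open the cases of fixed alphabets and of attack strings of length at most two. The proofs rely on the supervisor not seeing the boundaries between attack strings, so they do not settle the computability of the Shannon capacity of graphs.

## Appendix I. Proofs of Proposition 1 and Theorem 1

Let $K$ be observable. For $t\in\Sigma_o^*$, put $D(t)=\{\sigma:t\in P(K_\sigma^-)\}$. A finite automaton computes $D$. Number its values $0,\dots,m-1$, giving $D(\varepsilon)$ the number 0.

Let $j(\varepsilon)=0$. Let $j(t\sigma)$ be the least integer that is at least $j(t)$ and congruent modulo $m$ to the number of $D(t\sigma)$. By observability,

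$$j(P(s))\ne j(P(s'))\quad\text{for } s\in K_\sigma^+,\ s'\in K_\sigma^- .$$

Given a carrier $\xi$, the encoder $e(t)=\xi[0,j(t))$ thus meets the corresponding requirement. It emits at most $m-1$ symbols per event, and $m=2$ for $K_0$. It is finite-state if $\xi$ is periodic. This proves Proposition 1.

For Theorem 1, let $a$ be undeletable and let $b$ be the largest length in $A_a$. The outputs of $a^{(b+1)^j}$ have lengths in $[(b+1)^j,\,b(b+1)^j]$, and these intervals are disjoint. So $e(t)=a^{(b+1)^{j(t)}}$ is correcting, and (1) implies (2).

Clearly (2) implies (3). If every symbol is deletable, then $\Theta(w_0)\subseteq\Theta(w_1)$ for every encoder, so (3) fails. ∎

## Appendix II. Proof of Proposition 2

We specify a test by regular rules for pairs $(u,v)$ of nonempty words of equal length. The test consists of those $u\otimes v$ for which $(u,v)$ or $(v,u)$ breaks a rule.

A *limit* of an infinite word $\zeta$ is a bi-infinite word all of whose factors occur infinitely often in $\zeta$. Limits exist by compactness.

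**Lemma 1.** If $\zeta$ is not exposed, every limit $x$ of $\zeta$ is compatible with some bi-infinite word.

*Proof.* Each $x[-n,n)$ occurs arbitrarily far out in $\zeta$, so it is compatible with some word of length $2n$. Center these words at 0 and take a convergent subsequence. ∎

### A. Rulers

Fix $p\in\{3,5\}$. Write a nonzero $p$-adic integer as $n=p^jm$ with $m$ a unit. Its *level* is $\nu(n)=j$, and we put $\lambda(n)=m\bmod p^3$.

If $\nu(d)=k+2$ and $j=\nu(n)\le k+1$, then $\lambda(n+d)-\lambda(n)\equiv d/p^j\pmod{p^3}$. Hence, for such $n$,

$$\lambda(n+d)\ne\lambda(n)\iff \nu(n)\in\{k,k+1\}.\tag{1}$$

Each letter carries a *counter* in $\mathbb Z/p^3$ and a *label*, which is a unit of $\mathbb Z/p^3$. A bi-infinite word is a *ruler*, with $p$-adic offset $c$, if its letter at $n$ has counter $n+c\bmod p^3$ and, whenever $n+c\ne0$, label $\lambda(n+c)$. The level of position $n$ is then $\nu(n+c)$.

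No ruler is periodic: apply (1) with $d$ equal to $p^2$ times a period.

For $j\in\{1,2\}$, a *$j$-pattern* is a sequence $(\mu_m)_{m\in\mathbb Z}$ with $\mu_m=\lambda(m)$ when $p^j\nmid m$. When $p^j\mid m$, the term $\mu_m$ is any label or is empty. The *word* of the pattern is the concatenation of its terms. Every 2-pattern is a 1-pattern. The words of 2-patterns are read along the bi-infinite paths of a finite automaton that stores $m\bmod p^4$.

A *run* is a sequence of $p-1$ labels congruent to $1,2,\dots,p-1$ modulo $p$. We will use the following fact.

(∗) In the word of a 1-pattern, the runs are exactly the factors $\mu_{m+1}\cdots\mu_{m+p-1}$ with $p\mid m$.

Indeed, a nonempty term whose index is divisible by $p$ is preceded by a label congruent to $-1$ and followed by a label congruent to 1. It therefore cannot belong to a pair of consecutive labels congruent to $1,2$.

A pair $(u,v)$ is *aligned* if the counters of its first letters agree modulo $p^2$. Its *trace* is the sequence of labels of $u$ at the positions where the labels of $u$ and $v$ differ. The ruler rules are:

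- **R1.** Along $u$ the counter increases by one at each step. If a counter is a unit, the label equals it.
- **R2.** If $(u,v)$ is aligned, its trace is a factor of the word of a 2-pattern.

Both rules are regular. A position that contributes to the trace is *low* if its label lies in a run of the trace. It is *high* if its label is immediately followed in the trace by a run whose first label is not 1 modulo $p^2$.

**Lemma 2.** Any two equally long factors of rulers obey R1 and R2. Suppose they are aligned, and let $d$ be the difference of the values $n+c$ at corresponding positions. If $\nu(d)=k+2$, then low positions have level $k$ and high positions have level $k+1$. Conversely, a position of level $k$ is low, and one of level $k+1$ is high, once the factors extend far enough on both sides of it.

*Proof.* R1 is immediate. If $d=0$, the trace has at most one label, so R2 holds. Otherwise alignment gives $\nu(d)=k+2$ with $k\ge0$.

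By (1), the trace comes only from positions with $n+c=p^km$, and it includes all of them with $p^2\nmid m$. Since $\lambda(p^km)=\lambda(m)$, it is a factor of the word of a 2-pattern. The remaining claims follow from (∗), because for $p\mid m$ we have $\lambda(m+1)\not\equiv1\pmod{p^2}$ exactly when $\nu(m)=1$. ∎

**Lemma 3.** Let $x,y$ be bi-infinite words. If all pairs of equally long factors of $x$ and $y$ obey R1 and R2 in both orders, then $x$ and $y$ are rulers.

*Proof.* We find integers $c_k$, with $c_{k+1}\equiv c_k\pmod{p^{k+3}}$, such that $x_n$ has counter $n+c_k$, and has label $\lambda(n+c_k)$ whenever $\nu(n+c_k)\le k$. At the same time we find such integers $c'_k$ for $y$. Their $p$-adic limits are the required offsets. R1 supplies $c_0$ and $c'_0$.

Given $c_k$ and $c'_k$, pair $x_n$ with $y_{n+s}$, where $s+c'_k=c_k+p^{k+2}$. This pairing is aligned. By (1), the labels agree at levels below $k$ and differ at level $k$. The bi-infinite trace is therefore the word of a 1-pattern $(\mu_m)$, where $\mu_m$ comes from the position $n=p^km-c_k$.

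By R2 and compactness, the trace is also the word of a 2-pattern $(\mu'_m)$. By (∗), both patterns have the same runs. So there is a multiple $t$ of $p$ with $\mu_m=\mu'_{m+t}$ for all $m$. Comparing the labels at $m=1$ gives $p^3\mid t$.

Put $c_{k+1}=c_k+p^kt$. This changes neither the counters nor the labels prescribed at levels up to $k$. If $n+c_{k+1}=p^k(m+t)$ has level $k+1$, then $\mu_m=\mu'_{m+t}=\lambda(m+t)$ is nonempty. It is thus the label of $x_n$, as required. Exchanging $x$ and $y$ gives $c'_{k+1}$. ∎

### B. Computations

A *tiling system* consists of a finite set of tiles, horizontal and vertical matching relations, and a set of origin tiles. A *tiling* is a map $T$ from $\mathbb N^2$ to tiles that respects both relations and has an origin tile at $(0,0)$.

We use the standard simulation in which row $l$ is the configuration at time $l$; see [15], [19]. Given a Turing machine with an infinite read-only input $\beta\in\{0,1,2\}^{\mathbb N}$, it yields a tiling system whose tiles each show a digit, with two properties:

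- In every tiling, the digit of $T(k,l)$ is a value $\beta_k$ independent of $l$.
- The sequences $\beta$ that arise are exactly those on which the machine runs forever.

Let each letter carry a counter and a label for $p=3$, a counter and a label for $p=5$, and a tile. Impose R1 and R2 for both primes.

In a pair aligned for both primes, a position has *type* $(i,j)\in\{0,1\}^2$ if it is low or high for each prime. Here $i$ refers to 3 and $j$ to 5, with 0 for low and 1 for high. Add two rules:

- **R3.** A letter of $u$ whose two counters are units carries an origin tile.
- **R4.** If $(u,v)$ is aligned for both primes, all positions of $u$ of type $(0,0)$ carry the same tile. This tile matches every tile at a position of type $(1,0)$ horizontally, and every tile at a position of type $(0,1)$ vertically.

R4 is regular. An automaton can guess two offending positions and verify their types, which depend on boundedly many neighbors in each trace.

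**Lemma 4.** For this test:

1. Every tiling $T$ gives a consistent infinite word. Its $n$th letter, for $n\ge1$, has counters $n$, labels $\lambda_3(n),\lambda_5(n)$ and tile $T(\nu_3(n),\nu_5(n))$.
2. If a bi-infinite word $x$ is compatible with some bi-infinite $y$, then $x$ is a ruler for both primes. Moreover, there is a tiling $T$ such that every position of $x$ with levels $(k,l)$ carries $T(k,l)$.

*Proof.* Part 1 follows from Lemma 2. Two factors taken at the same place have empty traces, so R4 asks nothing of them.

For part 2, both words are rulers by Lemma 3. Fix $(k,l)$. By the Chinese remainder theorem, some shift of $y$ gives differences of levels $k+2$ and $l+2$ for the two primes. By the same theorem, $x$ has positions with any prescribed pair of levels.

By Lemma 2 and R4, all positions with levels $(k,l)$ carry one tile. That tile matches those at levels $(k+1,l)$ and $(k,l+1)$. R3 gives the origin condition. ∎

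*Proof of Proposition 2(1).* Use the tiling system of a machine that ignores $\beta$ and simulates $M$. If $M$ does not halt, apply Lemma 4(1). If it halts, there is no tiling, so every infinite word is exposed by Lemmas 1 and 4(2). ∎

*Proof of Proposition 2(3).* Take disjoint, recursively enumerable, recursively inseparable sets $W_0,W_1$. Use a machine that halts on finding $i\in\{0,1\}$ and $k\in W_i$ with $\beta_k\ne i$. Tilings exist, so there is a consistent infinite word. No tiling has a computable digit sequence.

For $x$ as in Lemma 4(2), the digit $\beta_k$ can be read from any factor of length $R=5\cdot3^{k+1}$. The counter gives the 3-adic offset, relative to the factor, modulo 27. The offset modulo $3^{j+1}$ locates a position of level $j$, whose label gives the offset modulo $3^{j+3}$. Continuing in this way, we locate a position with levels $(k,0)$ and read its digit. Extend this procedure to a total function $\rho_k$ on $\Delta^R$, computable uniformly in $k$.

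By compactness, there is $m$ with the following property. If a word $v$ of length $L=2m+R+1$ is compatible with some word of length $L$, then

$$\rho_k(v[m,m+R))=\rho_k(v[m+1,m+R+1)).$$

Such an $m$ can be found by exhaustive search.

Suppose that $\zeta$ is computable and not exposed, and fix a limit $x$ of $\zeta$. Lemmas 1 and 4(2) give a tiling for $x$. The value $\rho_k(\zeta[n,n+R))$ is constant for $n\ge3L$, so it equals the digit $\beta_k$ of this tiling. Then $\beta$ is computable, a contradiction. ∎

### C. Periodic Words

*Proof of Proposition 2(2).* Assume that $M$ is deterministic, has a one-way tape, and leaves a halting configuration unchanged. A letter carries a counter and a label for $p=3$, and one cell of a configuration. It may also carry a *bar*, a *dot*, or both.

Call a word *framed* if it has length at least two and has bars at its two ends and nowhere else. Its *row* is the word without its last letter. Impose the following regular rules.

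- **P1.** If neither $u$ nor $v$ has a bar, R1 and R2 hold.
- **P2.** If $u$ is framed, then $v$ has exactly one dot, and exactly one bar before its last position.
- **P3.** Suppose that both are framed. If the row of $u$ has a dot in its first column, it carries the initial configuration. If it has a dot in its last column, it carries a halting configuration. If the row of $v$ has a dot one column to the right of a dot in the row of $u$, it carries the successor of that row.

Suppose that $M$ halts within $n-1$ steps. Put bars at the multiples of $n$ and dots at the multiples of $n+1$. In each period of length $n(n+1)$, row $i<n$ has its dot in column $i$. Fill it with the configuration at time $i$. Row $n$ has no dot and is filled arbitrarily. Give column $j\ge1$ the counter $j$ and label $\lambda(j)$, and give column 0 any fixed values. This periodic word satisfies P2 and P3 by construction and P1 by Lemma 2. So it is consistent.

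Conversely, suppose that an ultimately periodic word is not exposed. By Lemma 1, some periodic bi-infinite $x$ is compatible with some bi-infinite $y$.

Suppose first that $x$ has no bar. By P2, $y$ has at most one bar. Replacing $y$ by a limit of its right half, we may assume that it has none. By P1 and Lemma 3, $x$ is a ruler, which is impossible for a periodic word.

So $x$ has a framed factor, of length $n+1$ say. By P2, the bars of $y$ form one residue class modulo $n$, and its dots form one residue class modulo $n+1$. P2 in the other order gives the same for $x$. Since $n$ and $n+1$ are coprime, both words have rows with a dot in any given column.

By P3 and induction on $i$, every row of either word with its dot in column $i$ carries the configuration at time $i$. Hence $M$ halts within $n-1$ steps. ∎

## Appendix III. Proof of Proposition 3 for Correcting Encoders

We define a nondeterministic finite automaton with two one-way heads, each reading its own word. In a *round of shape* $(i,j)$, head 2 reads $j$ letters and then head 1 reads $i$ letters, one letter per transition. An accepting run has four stages:

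1. any number of rounds of shape $(1,2)$, on arbitrary letters;
2. rounds of shape $(1,1)$ that read $u$ and $v$ with $u\otimes v\in B$;
3. any number of rounds of shapes $(1,1)$, $(1,2)$ and $(2,1)$, on arbitrary letters;
4. one transition in which both heads read an arbitrary letter.

No transition enters the initial state or leaves the final state, and these two states are *owned* by both heads. We arrange that every other state is entered by moves of one head only, and is owned by that head.

An *$h$-segment* is a nonempty path whose end states are owned by head $h$ and whose inner states are not. Head $h$ reads exactly one letter along it. No path is both a 1-segment and a 2-segment, since no transition joins the initial state to the final state.

Let $\Lambda$ be the disjoint union of $\Delta$ and the set of transitions. Define $\mathbb A$ by

$$A_a=\{a\}\cup\bigcup_{h=1,2}\{h\text{-segments along which head }h\text{ reads }a\}.$$

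Neither head makes more than two consecutive moves alone, so segments have length at most three. For $\mathbb A'$, allow arbitrary single-head moves in stage 3. The attack languages are then regular.

**Lemma 5.** For either attacker, distinct words with a common output conflict.

*Proof.* Consider the two factorizations of a common output of $w\ne w'$. Attack strings are nonempty, so both words are nonempty.

If one first piece is a letter of $\Delta$, the other is the same letter. If both first pieces are $h$-segments for the same $h$, they are equal, since no $h$-segment is a proper prefix of another. In both cases $w$ and $w'$ start with the same letter. We cancel it and use induction.

Otherwise we may assume that the first piece for $w$ is a 1-segment and the first piece for $w'$ is a 2-segment. Their common first state is owned by both heads, so it is the initial state.

Suppose that the first $i$ output symbols form a path, and that the pieces meeting it are 1-segments for $w$ and 2-segments for $w'$. If the path ends in a state owned only by head 1, the current 2-segment continues. So the next output symbol extends the path. The current 1-segment ends there, and the next piece for $w$ starts in that state, so it is again a 1-segment. The case of head 2 is symmetric.

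The output is finite, so the path reaches the final state, where both pieces end. It is an accepting run on a prefix of $w$ and a prefix of $w'$. Its stage 2 exhibits a conflict. ∎

**Lemma 6.** Suppose that $v$ conflicts with itself and $|g|\ge|v|$. Under $\mathbb A$, the words $gvz$ and $gvz'$ have a common output if

$$|z|\le|z'|\le2|z|-|v|.$$

Under $\mathbb A'$, they have one whenever $z$ and $z'$ are nonempty.

*Proof.* Let the two offending factors of $v$ start at positions $i$ and $i+d$ of $gv$. By the symmetry of $B$, we may take $0\le d\le|v|\le i$. Start both heads at position $i-d$ of their words. Perform $d$ rounds of stage 1, and then read the offending factors in stage 2.

Stage 3 must read $a$ letters with head 1 and $b$ letters with head 2, where

$$|z|-1\le a\le|z|+|v|-2,\qquad |z'|-1\le b\le|z'|+|v|-2 .$$

The hypothesis for $\mathbb A$ gives $0\le a\le2b$ and $b\le2a$. So $(a,b)$ is a sum of the three permitted shapes. For $\mathbb A'$, any $a,b\ge0$ will do.

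The first $i-d$ letters of $g$, followed by this accepting run, form a common output. ∎

Lemma 5 proves part 1 of the proposition. An exposed stream has a prefix $gv$ as in Lemma 6, and part 3 follows at once.

For part 2, put $C=|gv|+|v|$. The words $w_n$ and $w_{n+1}$ have no common output, so Lemma 6 gives $\ell_{n+1}-C>2(\ell_n-C)$ for all large $n$. Since $\ell_n\to\infty$, the cost is exponential. ∎

## Appendix IV. Proof of Proposition 3 for Restoring Encoders

Here one common output is not enough: every output of a word must be shared with other words.

Take a nondeterministic automaton for $B$ without empty moves, with states $1,\dots,f$, initial state 1 and a single final state $f\ne1$. Put $k=f+2$ and $\Lambda=\Delta\times\{0,\dots,k-1\}$. The second component of a symbol is its *phase*. The *frame* of $b\in\Delta$ is

$$\eta(b)=(b,0)(b,1)\cdots(b,k-1).$$

It plays the role of the untampered transmission of $b$. Extend $\eta$ to words by concatenation.

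A word is *clean* if it is a factor of a concatenation of frames. This holds if and only if all its factors of length two are clean. A position of a word, other than the last, is *open* if its symbol has phase $f$, or if this symbol and the next form an unclean word. Among any $k$ consecutive positions before the last, at least one is open.

The language $A_a$ of $\mathbb A$ consists of five kinds of words:

1. the frame $\eta(a)$;
2. the clean words of length $k$ to $2k$ that end in phase 0;
3. the words $(b,q)\cdots(b,k-1)(b',0)\cdots(b',q'-1)$, where $q\xrightarrow{(a,b)}q'$ is a transition and $b'$ is arbitrary;
4. the unclean words of length at most $3k$;
5. the words of length 2 to $5k$ whose first position is open.

For $\mathbb A'$, remove the upper bound in kind 5. Kinds 2, 4 and 5 do not depend on $a$. Words of kinds 1–4 have length at most $3k$. Every attack string contains an open position.

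**Step 1: consistent words are carriers.** Let $\xi$ be consistent, and suppose that $\eta(\xi[0,n))\in\Theta(\xi[0,n'))$. We show that all pieces are of kind 1, which gives $n=n'$.

The output is clean. So kind 4 does not occur, and a piece of kind 5 starts in phase $f$. The first piece that is not of kind 1, if there is one, starts in phase 0 and is thus of kind 2.

The output cannot end after a piece of kind 2 or 3. The next piece starts in one of the phases $1,\dots,f$, so it is not of kind 1. A piece of kind 5 must therefore follow eventually.

Consider the first such piece and the last piece of kind 2 before it. The pieces between them are of kind 3. They describe a path from 1 to $f$ that reads a factor of $\xi[0,n')$ against a factor of $\xi[0,n)$. This contradicts consistency, and part 1 follows.

**Step 2: reaching an open position.** Let $\zeta$ be exposed, with $I$ and $L$ as in Definition 3. Put $N=(I+2L+3)k$ and $C=N+k$. We claim that every $y\in\Lambda^*$ with $|y|\ge C+2$ has an open position $r\le C$ such that

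$$y[0,r)\in\Theta(\zeta[0,j_0))\quad\text{for some } j_0\le C.\tag{2}$$

The bound on $j_0$ will follow from the bound on $r$. Note that every clean word of length $2k$ has a proper prefix of kind 2.

Suppose that the longest clean prefix of $y$ has length $m<N$. Cut off pieces of kind 2 until between 1 and $2k-1$ symbols of this prefix remain. Choose an open position $r\in[m+1,m+k]$. The part between the last cut and $r$ is of kind 4, which proves (2).

Suppose instead that $y[0,N)$ is clean. Cut off one piece of kind 2. The cut now lies just before phase 1 of a frame. Number the frames $1,2,\dots$ from this one, and call their letters $\upsilon_1,\upsilon_2,\dots$. Each further piece of kind 2 can advance the cut by one frame or by two. After $i$ pieces, we can thus be at phase 1 of any frame $j\in[i,2i-1]$ within the clean prefix.

The word $\zeta[I,I+L)$ conflicts with $\upsilon[I+L,I+2L)$. Let the offending factors start at $i$ and $j$. Since $I\ge2L$, we have $i\le j\le2i-1$. Reach frame $j$ after $i$ pieces, and follow an accepting path with pieces of kind 3. The last cut is at phase $f$ of a frame numbered at most $I+2L$. This position is open and smaller than $N$, which proves (2).

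**Step 3: changing the number of pieces.** Let $y\in\Theta(\zeta[0,n))$ with $n$ large, and fix a factorization into $n$ attack strings. Take $r$ and $j_0$ from (2).

Mark the first open position of each piece. It is open in $y$ and is not the last position of its piece, so no two marks are adjacent. Keep the marks that are at least $r+2$, and add $r$. Extend this set to a maximal set $O$ of pairwise nonadjacent open positions that are at least $r$. Then

$$|O|\ge n-C-2 .$$

By maximality, consecutive elements of $O\cup\{|y|\}$ differ by at least 2 and at most $k+2\le2k$.

Call $O'\subseteq O$ *sufficient* if it contains $r$ and cutting $y[r,|y|)$ at $O'$ gives only pieces of kind 5. By (2), we then have

$$y\in\Theta(\zeta[0,\,j_0+|O'|)).\tag{3}$$

Every subset of $O$ that contains a sufficient set is sufficient.

For $\mathbb A'$, the set $\{r\}$ is sufficient. So $y$ is an output of every prefix of $\zeta$ with length in $[C+1,\,n-C-2]$. If $\zeta$ is the stream of an encoder, one word of odd index therefore shares all outputs of every word of large even index. This proves part 3.

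For $\mathbb A$, we need all gaps to be at most $5k$. Taking every second element of $O$ gives a sufficient set of size at most $|O|/2+1$.

There is also a sufficient set of size at most $n+2$. Take the first two elements of $O$. For each original piece that starts at some $s\ge r+2$, add the largest element of $O$ not exceeding $s$. If the piece is of kind 5, this element is $s$. Otherwise it is within $2k$ of $s$, and the piece has length at most $3k$. In both cases the piece ends at most $5k$ beyond the chosen element. Likewise, the piece containing position $r+1$ ends at most $5k$ beyond the second element of $O$. So all gaps are at most $5k$.

Sufficient sets thus exist in every size from $\min\{n+2,\,|O|/2+1\}$ to $|O|$. Distinguish the cases $|O|\ge3n/2$ and $|O|<3n/2$. By (3), $y$ is an output of all prefixes of $\zeta$ with lengths in, respectively,

$$[\,n+C+2,\ 3n/2\,]\qquad\text{or}\qquad[\,3n/4+C+1,\ n-C-2\,].\tag{4}$$

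**Step 4: the cost.** Let $\zeta$ be the stream of a restoring encoder, and fix an odd $D\ge C+2$. For large even $i$, the word $w_i$ has an output shared with neither $w_{i-D}$ nor $w_{i+D}$. Also $\ell_{i+D}\ge\ell_i+D$ and $\ell_{i-D}\le\ell_i-D$. Applying (4) with $n=\ell_i$ gives

$$\ell_{i+D}>\tfrac32\ell_i\qquad\text{or}\qquad \ell_{i-D}<\tfrac34\ell_i+C+1 .$$

In both cases $\ell_{i+D}\ge\frac54\ell_{i-D}$ when $i$ is large. So the cost is exponential, which proves part 2. ∎

## Appendix V. Proofs of Theorems 2 and 3

Apply Proposition 3 to the test of Proposition 2(1). The attackers $\mathbb A$ and $\mathbb A'$ are the required $\mathbb A_1$ and $\mathbb A_3$.

For $\mathbb A_2$, take the finite attacker for the test of Proposition 2(2). If $M$ halts, it has a periodic carrier. A finite-state encoder for $K_0$ has linear cost and an ultimately periodic stream. If $M$ does not halt, this stream is exposed, which contradicts Proposition 3(2). The undecidability statements now follow from Proposition 1.

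For Theorem 3, take the finite attacker for the test of Proposition 2(3). It has a carrier. A computable encoder has a computable stream, which is exposed, so its cost is exponential. ∎

## Appendix VI. Proof of Theorem 4

Choose an integer $r\ge1$ that is at least the first term of the given sequence. There is a machine that halts on $\beta\in\{0,1,2\}^{\mathbb N}$ exactly when

$$\sum_{j\ge0}\beta_j3^{-j-1}>\alpha/r ,$$

because it can approximate the left side from below and the right side from above. Form the test of Lemma 4 for this machine.

Call a letter *free* if the residue modulo 3 of its 3-adic label, which is 1 or 2, is at most the digit of its tile. Replace each free letter by $2^r$ copies, distinguished by a *payload* that the test ignores. Let $\mathbb A$ be the finite attacker of Appendix III for the resulting test.

In a word as in Lemma 4, the free positions of 3-adic level $j$ form $\beta_j$ residue classes modulo $3^{j+1}$. The only possible exception is a single position of infinite 5-adic level, which does not arise in Lemma 4(1).

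*Lower bound.* Let $\beta$ be a ternary expansion of $\alpha/r$. The machine runs forever on it, so Lemma 4(1) gives a consistent word $\xi$. Its free positions have density $\alpha/r$.

All words obtained from $\xi[0,n)$ by varying the payloads are pairwise compatible. By Lemma 5, their sets of outputs are disjoint. Hence $\log_2Z(n)\ge\alpha n-o(n)$.

*Upper bound.* Let $F_m$ be the set of factors of length $m$ of consistent bi-infinite words. It is nonempty, since limits of $\xi$ are consistent. Fix $k\ge1$. By Lemma 4(2), a member of $F_m$ is determined by the following data:

- the two offsets modulo $3^{k+3}$ and $5^{k+3}$, and the tiling on $\{0,\dots,k-1\}^2$;
- the letters at the at most $m(3^{-k}+5^{-k})+2$ positions where some level is at least $k$;
- the payloads at the other free positions, of which there are at most $m\alpha/r+2k$.

The number of choices in the first item does not depend on $m$. Letting $m$ and then $k$ tend to infinity gives

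$$\limsup_{m\to\infty}\frac{\log_2|F_m|}{m}\le\alpha.\tag{5}$$

Now fix $m$. By compactness, there is $L\ge m$, with $L-m$ even, such that the central $m$ letters of every consistent word of length $L$ lie in $F_m$.

Consider a subset of $\Delta^n$ with pairwise disjoint sets of outputs. Define the *stem* of a member $w$ as its shortest prefix $gv$ such that $|g|\ge L$, $|v|=L$, $|gv|\le n-L$, and $v$ conflicts with itself. If there is no such prefix, the stem is $w$. By Lemma 6, distinct members have distinct stems.

In a stem, every factor of length $L$ at distance at least $L$ from both ends is consistent. Apart from at most $5L$ letters at its ends, the stem is therefore a concatenation of words of $F_m$. Summing over the possible lengths of stems gives

$$Z(n)\le(n+1)\,|\Delta|^{5L}\,|F_m|^{n/m}.$$

Thus $C_0(\mathbb A)\le\frac1m\log_2|F_m|$ for every $m$. By (5), $C_0(\mathbb A)\le\alpha$. ∎
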